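\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\newtheorem{observation}[thr]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thr]{Definition}
\newtheorem{pr}[thr]{Problem}
\theoremstyle{remark}
\newtheorem{remr}[thr]{Remark}
\numberwithin{equation}{section}

\def\psd{\operatorname{PSD\,rank}}
\def\psdq{\operatorname{PSD\,rank}_{\mathbb{Q}}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\tr{\operatorname{tr}}
\def\HH{\mathcal{H}}

\begin{document}

\title[PSD factorization of rank-three matrices]{Positive semidefinite factorization of rank-three matrices is NP-hard under randomized reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The PSD rank of a nonnegative matrix $M$ is the least order of real positive semidefinite matrices $A_i,B_j$ with $M(i|j)=\tr(A_iB_j)$. Shitov proved that computing it is $\exists\R$-complete, using matrices whose conventional rank grows with the input. We show that the PSD rank is NP-hard under randomized reductions already for matrices of rank three, the smallest rank for which the problem is not trivial. It is even hard, in the same sense, to approximate it within a factor of $N^c$ on $N\times N$ matrices with entries $L(x_i-y_j)^2-1$. Here $c>0$ is an absolute constant, and $L,x_i,y_j$ are integers written in binary.
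\end{abstract}

\maketitle

\section{Introduction}

A \textit{positive semidefinite (PSD) factorization} of order $k$ of a nonnegative matrix $M$ assigns a real $k\times k$ PSD matrix $A_i$ to every row and another such matrix $B_j$ to every column, so that each entry $M(i|j)$ equals $\tr(A_iB_j)$. The least possible order is the \textit{PSD rank} of $M$. This invariant measures the size of semidefinite descriptions of convex sets, see~\cite{FMPTW,GPT} and the survey~\cite{PSD}. More precisely, a nonnegative matrix of conventional rank $r$ encodes two nested polytopes in $\R^{r-1}$, and its PSD rank is the size of the smallest linear matrix inequality whose solution set has a projection lying between them~\cite{PSD,GRT}. Fixing the rank thus amounts to fixing the dimension, which makes many geometric problems tractable. We ask whether this happens here.

\begin{pr}\label{prob} (PSD RANK IN RANK $r$.) The input is a nonnegative integer matrix $M$ of rank $r$, written in binary, and an integer $k$. Does $M$ have a PSD factorization of order $k$?
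\end{pr}

With no restriction on the rank, Shitov~\cite{Shitov} proved that the problem is complete for the existential theory of the reals, and in particular NP-hard. His reduction begins with an incomplete matrix and attaches two rows and two columns to each unknown entry. If there are $s$ unknown entries, the resulting matrix has rank at least $2s$, and one has to tell PSD rank $2s+3$ from larger values. The growth of the PSD rank cannot be avoided, since the problem is polynomial for every fixed $k$, see~\cite{ShitovEasy} and an earlier special case in~\cite{GRT}. These algorithms do not solve Problem~\ref{prob}, because matrices of rank three can have arbitrarily large PSD rank~\cite{GPT,GRT}. We are not aware of an earlier hardness result for Problem~\ref{prob} with any fixed $r$. For comparison, a related invariant called the restricted nonnegative rank is polynomial in rank three and NP-hard in rank four~\cite{GG}.

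We show that the growth of the conventional rank can be avoided completely. Problem~\ref{prob} is NP-hard under randomized reductions for every $r\geqslant3$, and for $r=3$ we obtain a polynomial gap between the yes- and no-instances.

\section{Rank three}

If $M$ has rank at most two, then its nonnegative rank, and hence its PSD rank, coincides with its rank~\cite{CR,PSD}. So $r=3$ is the first case to consider. For disjoint non-empty finite sets $X,Y\subset\mathbb{Z}$ and $\varepsilon\in(0,1)$, we define the positive matrix $D=D(X,Y,\varepsilon)$ by
$$D(x|y)=(x-y)^2-\varepsilon=
\begin{pmatrix}1&x&x^2\end{pmatrix}
\begin{pmatrix}-\varepsilon&0&1\\0&-2&0\\1&0&0\end{pmatrix}
\begin{pmatrix}1\\y\\y^2\end{pmatrix},\qquad x\in X,\ y\in Y.$$
Its rank equals three whenever $|X|,|Y|\geqslant3$. With $\varepsilon=0$, the same formula is a standard example of a matrix of PSD rank at most two~\cite{PSD}. Our hard instances are multiples of the matrices $D(X,Y,\varepsilon)$, made square by repeating rows or columns. We write $\psdq(M)$ for the least order of a PSD factorization with rational entries, so that $\psd(M)\leqslant\psdq(M)$.

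\begin{thr}\label{main}
There are a constant $c>0$ and a randomized polynomial-time algorithm that transforms a 3-CNF formula $\Phi$ into a positive integer $k$ and a positive $N\times N$ matrix $M$ of rank three, which has the form
$$M(i|j)=L(x_i-y_j)^2-1\qquad\mbox{with }L,x_i,y_j\in\mathbb{Z},$$
such that the following holds.

\noindent (1) If $\Phi$ is satisfiable, then $\psdq(M)\leqslant k$ with probability one.

\noindent (2) If $\Phi$ is not satisfiable, then $\psd(M)>N^ck$ with probability at least $0.99$.
\end{thr}

We say that an algorithm \textit{approximates} the PSD rank within a factor of $\gamma$ if it returns a number between $\psd(M)$ and $\gamma\cdot\psd(M)$.

\begin{cor}\label{cor}
Unless $\mathrm{NP}=\mathrm{ZPP}$, no deterministic polynomial-time algorithm approximates the PSD rank of positive integer $N\times N$ matrices of rank three within a factor of $N^c$.
\end{cor}

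The lower bounds in~\cite{Shitov} rest on block triangular submatrices, and a matrix of rank three has no large submatrices of this kind with non-zero diagonal blocks. Instead, we show that, for tiny $\varepsilon$, the PSD rank of $D(X,Y,\varepsilon)$ measures the amount of information needed to tell $X$ from $Y$. Section~3 introduces the decoding problem from which we reduce. Section~4 contains two explicit factorizations. In Section~5, we use them to convert a program separating $X$ from $Y$ into a factorization of $D$, and we count the separations that small factorizations can produce. In Section~6, we construct sets for which the resulting upper and lower bounds nearly coincide. Section~7 completes the proof and gives a larger gap under a cryptographic assumption.

Two earlier ideas are central to this plan. Hrube\v{s}~\cite{Hrubes} bounded the nonnegative rank of a Hamming distance matrix, decreased by a small $\varepsilon$, by the size of a Boolean circuit separating its rows from its columns. Hirahara~\cite{Hirahara} proved the NP-hardness of learning programs with examples that consist of encrypted shares of a secret. To combine them, we need the upper and lower bounds to have the same exponent. This requires factorizations whose order is about the square root of the length of the program.

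Logarithms are binary, and the constants in the $O(\cdot)$ notation are absolute unless stated otherwise.

\section{Syndrome decoding}

\begin{pr}\label{sd} (SYNDROME DECODING.) The input consists of vectors $v_1,\ldots,v_n\in\F_2^d$ and a non-zero vector $v_0$ in their span. Find the smallest cardinality $\omega$ of a set $I\subseteq\{1,\ldots,n\}$ such that $\sum_{i\in I}v_i=v_0$.
\end{pr}

This is the nearest codeword problem for binary codes of length $n$, written in terms of a parity-check matrix. It is NP-hard to approximate within any constant factor~\cite{ABSS} and within $n^{\Omega(1/\log\log n)}$, see~\cite{DKRS}. We use the polynomial gap obtained in~\cite[Chapter~7, Corollary~15]{OpenAI}; see also the account in~\cite{Gao}.

\begin{thr}[\cite{OpenAI}]\label{ncp}
Given an instance of Problem~\ref{sd} and an integer $\kappa\in\{1,\ldots,n\}$, it is NP-hard to distinguish the case $\omega\leqslant\kappa$ from the case $\omega>n^{1/200}\kappa$.
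\end{thr}

Let us fix an instance with $n\geqslant3$. The following definition is a version of the construction in~\cite{Hirahara}, applied to the secret sharing scheme of a span program~\cite{KW}.

\begin{defn}\label{defex}
A \textit{key} is a tuple $g=(g_1,\ldots,g_n)$ of vectors in $\F_2^{4n}$. Given a key, a vector $z\in\F_2^d$, and a tuple $t=(t_1,\ldots,t_n)$ of vectors in $\F_2^{4n}$, we define $b\in\F_2^n$ and $s\in\F_2$ by
$$b_i=z\cdot v_i+g_i\cdot t_i,\qquad s=z\cdot v_0.$$
We call $(t,b)$ an \textit{example} for $g$ with the \textit{label} $s$. The example is \textit{random} if $z$ and $t$ are uniform and independent.
\end{defn}

If $I$ is a set as in Problem~\ref{sd}, then
\begin{equation}\label{decode}
s=\sum_{i\in I}(b_i+g_i\cdot t_i).
\end{equation}
So the label is determined by the example and $4n\omega$ bits of the key. The next lemma says that one cannot do with much less.

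\begin{lem}\label{guess}
Let $h(t,b)$ be an arbitrary function with values in $\F_2$. Choose a key uniformly, and then choose $12n^2$ independent random examples for it. The probability that $h$ gives the correct labels to all of them is at most $2^{-2n\omega}$.
\end{lem}

\begin{proof}
We write the Fourier expansion
$$(-1)^{h(t,b)}=\sum_{a,\lambda}f(a,\lambda)\,(-1)^{a_1\cdot t_1+\ldots+a_n\cdot t_n+\lambda\cdot b},$$
where $a\in(\F_2^{4n})^n$, $\lambda\in\F_2^n$, and $\sum f(a,\lambda)^2=1$. Let $\delta(g)$ be the expectation of $(-1)^{h(t,b)+s}$ for a random example with the key $g$. The term indexed by $(a,\lambda)$ contributes $f(a,\lambda)$ times the expectation of
$$(-1)^{\sum_i(a_i+\lambda_ig_i)\cdot t_i\,+\,z\cdot(v_0+\sum_i\lambda_iv_i)}.$$
Putting $\Lambda=\{\lambda:\sum\lambda_iv_i=v_0\}$ and $\lambda g=(\lambda_1g_1,\ldots,\lambda_ng_n)$, we get
$$\delta(g)=\sum_{\lambda\in\Lambda}f(\lambda g,\lambda),\qquad\mbox{so}\qquad\delta(g)^2\leqslant2^n\sum_{\lambda\in\Lambda}f(\lambda g,\lambda)^2.$$
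Every $\lambda\in\Lambda$ has at least $\omega$ non-zero coordinates, so $\lambda g$ takes any given value with probability at most $2^{-4n\omega}$. Therefore, the expectation of $\delta(g)^2$ is at most $2^{n-4n\omega}$, and the event $\delta(g)\geqslant1/2$ has probability at most $2^{n+2-4n\omega}$.

If $\delta(g)<1/2$, then $h$ is correct on one example with probability less than $3/4$, and on all of them with probability at most $(3/4)^{12n^2}\leqslant2^{-4n^2}\leqslant2^{-4n\omega}$. The total is at most $2^{n+3-4n\omega}\leqslant2^{-2n\omega}$.
\end{proof}

\section{Two auxiliary factorizations}

Neither $\psd$ nor $\psdq$ changes if we transpose a matrix, multiply it by a positive rational number, repeat its rows, or add zero rows. Both functions are subadditive, as one sees by taking block diagonal factors. We use these facts without further mention, and we identify matrices with functions of $(x,y)\in X\times Y$.

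\begin{lem}\label{test}
Let $u:X\cup Y\to\mathbb{Q}$ take no values in $(0,1)$. Put $w=1$ where $u\geqslant1$ and $w=0$ where $u\leqslant0$. Then, for every rational $\eta\in[0,1]$, the matrix
$$(u(x)-u(y))^2-\eta\,(w(x)-w(y))^2$$
has a rational PSD factorization of order $10$.
\end{lem}

\begin{proof}
We split the matrix into four blocks according to the values of $w(x)$ and $w(y)$. If these values agree, the entry is the squared dot product of $(u(x),1)$ and $(1,-u(y))$, which gives a factorization of order two. In the other two blocks, the entries have the form $(p+q)^2-\eta=(p^2-\eta)+2pq+q^2$, where $p\geqslant1$ depends on one index and $q\geqslant0$ depends on the other. This gives a factorization by diagonal matrices of order three.
\end{proof}

A set $S\subset\mathbb{Z}$ is \textit{progression-free} if $s+s'=2s''$ implies $s=s'=s''$ for $s,s',s''\in S$. Let $\beta(m)$ be the least $\nu$ for which $\{1,\ldots,\nu\}$ has a progression-free subset $S$ with $\nu|S|\geqslant m$. The function $\beta$ is non-decreasing. Behrend~\cite{Behrend} constructed such subsets with $|S|\geqslant\nu\,2^{-O(\sqrt{\log\nu})}$, so
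\begin{equation}\label{behrend}
\beta(m)\leqslant\sqrt m\cdot2^{O(\sqrt{\log m})}.
\end{equation}

A \textit{difference} is a function of the form $\varphi(x)-\psi(y)$, where $\varphi$ and $\psi$ take rational values. A sum of squares of $m$ differences has PSD rank $O(\sqrt m)$; this corresponds to the known lift of the Euclidean ball, see~\cite{LiShu}. We need to add cross terms with variable coefficients. To do so, we place $m$ independent products inside a single matrix product, using the graphs of Ruzsa and Szemer\'edi~\cite{RS}.

\begin{lem}\label{pack}
Let $F_1,\ldots,F_m,G_1,\ldots,G_m$ be differences. Let $\gamma_1,\ldots,\gamma_m$ be rational-valued functions, all depending on $x$ only or all depending on $y$ only, such that $\sum\gamma_l^2\leqslant1$. Then the matrix
\begin{equation}\label{eqpack}
\sum_{l=1}^m\left(F_l^2+2\gamma_lF_lG_l+G_l^2\right)
\end{equation}
has a rational PSD factorization of order $6\beta(m)$.
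\end{lem}

\begin{proof}
Up to transposition, the $\gamma_l$'s depend on $y$. We take $\nu=\beta(m)$ and the corresponding set $S$, and we choose distinct pairs $(t_l,s_l)\in\{1,\ldots,\nu\}\times S$ for $l=1,\ldots,m$. Let

$F$ be the $\nu\times2\nu$ matrix with $F_l$ at the position $(t_l,\,t_l+s_l)$,

$G$ be the $\nu\times3\nu$ matrix with $G_l$ at the position $(t_l,\,t_l+2s_l)$,

$\Gamma$ be the $2\nu\times3\nu$ matrix with $\gamma_l$ at the position $(t_l+s_l,\,t_l+2s_l)$,

\noindent with zeros elsewhere. In each matrix, different values of $l$ give different positions.

Suppose that a product $F(t|i)\,\Gamma(i|j)\,G(t|j)$ is non-zero. Then $i-t=s$, $j-i=s'$, $j-t=2s''$ for some $s,s',s''\in S$. We get $s+s'=2s''$, so all three entries correspond to the same pair $(t,s)$. Hence $\tr(F\Gamma G^\top)=\sum\gamma_lF_lG_l$, and~\eqref{eqpack} equals
$$\tr\left((F|G)\,W_y\,(F|G)^\top\right),\qquad\mbox{where}\quad W_y=\begin{pmatrix}I_{2\nu}&\Gamma\\\Gamma^\top&I_{3\nu}\end{pmatrix}.$$
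The matrix $W_y$ is PSD because the Frobenius norm of $\Gamma$ is at most one. Since the entries of $(F|G)$ are differences, there are rational $\nu\times5\nu$ matrices $U_x,V_y$ with
$$(F|G)=U_x-V_y=P_xT_y,\qquad P_x=(U_x\,|-I_\nu),\qquad T_y=\begin{pmatrix}I_{5\nu}\\V_y\end{pmatrix}.$$
The matrices $A_x=P_x^\top P_x$ and $B_y=T_yW_yT_y^\top$ form the desired factorization.
\end{proof}

\section{A separation problem}

We say that a function \textit{separates} $X$ from $Y$ if it equals $1$ on $X$ and $0$ on $Y$. We compute such functions in a model where linear operations are free.

\begin{defn}\label{defprog}
A \textit{program} of length $m\geqslant1$ on $X\cup Y$ is a sequence of functions $w_0,\ldots,w_m$ on this set, where $w_0(x)=x$. Every $l\geqslant1$ has an \textit{argument}
$$u_l=\alpha_l+\sum_{j<l}\alpha_{lj}w_j,\qquad\alpha_l,\alpha_{lj}\in\mathbb{Q},$$
and is an instruction of one of two kinds. For a \textit{squaring}, we have $w_l=u_l^2$. For a \textit{test}, the function $u_l$ takes no values in $(0,1)$, and $w_l$ is the indicator of $u_l\geqslant1$. A positive integer $H$ is a \textit{height} of the program if it bounds the absolute values of all the $\alpha_{lj}$'s and of all the values of the $u_l$'s. The program \textit{separates} $X$ from $Y$ if $w_m$ does.
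\end{defn}

No bound is imposed on the denominators of the coefficients.

\begin{thr}\label{upper}
Suppose that $X$ is separated from $Y$ by a program of length $m$ and height $H$ that contains $\tau$ tests. Then, for every rational $\varepsilon$ with $0<\varepsilon\leqslant(2mH)^{-4m}$,
$$\psdq D(X,Y,\varepsilon)\leqslant18\beta(2m+2)+10\tau.$$
\end{thr}

\begin{proof}
We put $\rho=1/(2mH)$ and $\mu=\varepsilon\rho^{-4m}\in(0,1]$, and we introduce the differences
$$F_l=\rho^{2l-1}\left(u_l(x)-u_l(y)\right),\qquad G_l=\rho^{2l}\left(w_l(x)-w_l(y)\right).$$
On $X\times Y$, we have $G_0=x-y$ and $G_m=\rho^{2m}$. Therefore,
\begin{equation}\label{split}
D=G_0^2-\mu G_m^2=\Psi+\sum_{l=1}^m\left(F_l^2-G_l^2\right),
\end{equation}
where
$$\Psi=\sum_{j=0}^{m-1}G_j^2+(1-\mu)G_m^2-\sum_{l=1}^mF_l^2.$$

\textit{Step 1.} We have $F_l=\sum_{j<l}\alpha_{lj}\rho^{2l-1-2j}G_j$, and the coefficients of this sum are at most $\rho H=1/(2m)$ in absolute value. Let us substitute these sums into $\Psi$ and regard $G_0,\ldots,G_m$ as independent variables. The Cauchy--Schwarz inequality gives $F_l^2\leqslant\frac1{4m}\sum_{j<m}G_j^2$, so $\Psi$ is a rational PSD quadratic form in $m+1$ variables. We diagonalize it over $\mathbb{Q}$ and write each diagonal coefficient as a sum of four rational squares. This expresses $\Psi$ as a sum of squares of $4m+4$ differences. Lemma~\ref{pack} with zero $\gamma_l$'s gives $\psdq(\Psi)\leqslant6\beta(2m+2)$.

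\textit{Step 2.} If $l$ is a test, then $F_l^2-G_l^2$ is $\rho^{4l-2}$ times the matrix in Lemma~\ref{test} with $\eta=\rho^2$. So the tests contribute at most $10\tau$.

\textit{Step 3.} If $l$ is a squaring, then $G_l=\rho\,(u_l(x)+u_l(y))F_l$, which implies
$$2\left(F_l^2-G_l^2\right)=\left(F_l^2-4\rho u_l(x)F_lG_l+G_l^2\right)+\left(F_l^2-4\rho u_l(y)F_lG_l+G_l^2\right).$$
We sum each of the two brackets over all squarings. Both sums have the form~\eqref{eqpack} with $\gamma_l=-2\rho u_l$, and $|\gamma_l|\leqslant1/m$. By Lemma~\ref{pack}, the squarings together contribute at most $12\beta(m)$.

Adding the three contributions in~\eqref{split}, we get the result.
\end{proof}

We turn to the opposite direction. The argument is a count of sign patterns, in the spirit of~\cite{GJ,HT}, and it uses two classical facts. First, the discriminant of a form of degree $e$ in $v$ variables is a polynomial of degree $v(e-1)^{v-1}$ in its coefficients, which vanishes exactly when the partial derivatives of the form have a common non-zero complex root~\cite[Chapter~13]{GKZ}. Second, a subset of $\R^p$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{p-1}$ connected components~\cite{Milnor}.

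\begin{thr}\label{lower}
There is a constant $C$ with the following property. For all positive integers $k,\ell$, there is a family $\HH(k,\ell)$ of at most $2^{Ck^4(k^2+\ell)}$ Boolean functions on $\Omega=\{0,\ldots,2^\ell-1\}$ such that, whenever $X,Y\subset\Omega$ and $\psd D(X,Y,\varepsilon)\leqslant k$ for some $\varepsilon\in(0,1)$, a member of $\HH(k,\ell)$ separates $X$ from $Y$.
\end{thr}

\begin{proof}
Let $\mathcal{Q}$ be the space of real quadratic forms $q(A,z_0,z_1,z_2)$, where $A$ is a symmetric $k\times k$ matrix and the $z_i$'s are scalars. Its dimension is $p=O(k^4)$. For $q\in\mathcal{Q}$, $x\in\Omega$, and $U\in\R^{k\times k}$, we put
$$f_{q,x}(U)=\sum_{i,j}U(i|j)^6+q(UU^\top,1,x,x^2),\qquad\mu_x(q)=\min_Uf_{q,x}(U).$$
The second summand of $f_{q,x}$ has degree at most four in $U$. So the minimum exists, and it is attained in a fixed ball when $q$ ranges over a bounded set. It follows that $\mu_x$ is continuous.

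\textit{Step 1.} Let $(A_x)$, $(B_y)$ be a factorization of $D(X,Y,\varepsilon)$ of order $k$. We can multiply all the $A_x$'s by a small positive number and divide all the $B_y$'s by it. So we assume that $A_x=U_xU_x^\top$ with $\sum U_x(i|j)^6<1/2$. Consider the form
$$q=-\frac{z_0^2}{2}+\frac1{\varepsilon^2}\sum_{y\in Y}\left(\tr(AB_y)-z_2+2yz_1-(y^2-\varepsilon)z_0\right)^2.$$
At the point $(UU^\top,1,x,x^2)$, the bracket equals $\tr(UU^\top B_y)-(x-y)^2+\varepsilon$. If $x\in X$, then all the brackets vanish for $U=U_x$. If $x\in Y$, then the bracket with $y=x$ is at least $\varepsilon$ for every $U$. Thus
\begin{equation}\label{signs}
\mu_x(q)<0\mbox{ for }x\in X,\qquad\mu_x(q)>0\mbox{ for }x\in Y.
\end{equation}

\textit{Step 2.} For an arbitrary $q\in\mathcal{Q}$, we homogenize $f_{q,x}$ to a sextic form in $k^2+1$ variables and denote its discriminant by $\Delta_x(q)$. This is a polynomial in $q$ of degree at most $(k^2+1)5^{k^2}$. It is not identically zero, because $q=z_0^2$ gives the sum of the sixth powers of the variables. If $\mu_x(q)=0$, then $f_{q,x}$ and its gradient vanish at a minimizer. By Euler's identity, all partial derivatives of the sextic form vanish at the corresponding point, so $\Delta_x(q)=0$.

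\textit{Step 3.} The product $\Delta=\prod_{x\in\Omega}\Delta_x$ is a non-zero polynomial of degree at most $e=2^\ell(k^2+1)5^{k^2}$. The set $\{\Delta\neq0\}$ is a projection of $\{(q,\zeta):\zeta\Delta(q)=1\}$, so it has at most $(e+1)(2e+1)^p=2^{O(k^4(k^2+\ell))}$ connected components. By Step~2, every $\mu_x$ has a constant sign on each component. We assign to a component the indicator function of $\{x\in\Omega:\mu_x<0\}$, and we let $\HH(k,\ell)$ consist of these functions. The conditions~\eqref{signs} are open and $\{\Delta\neq0\}$ is dense, so they hold on some component. The corresponding function separates $X$ from $Y$.
\end{proof}

\section{Separation and syndrome decoding}

We return to an instance of Problem~\ref{sd}. Throughout this section, $n$ is larger than a suitable absolute constant.

\begin{defn}\label{defM}
Let $Q$ be the power of two with $n^{11}\leqslant Q<2n^{11}$. For every $e\in\{0,\ldots,Q-1\}$ independently, we choose a uniform key $g^e$ and $12n^2$ independent random examples for it. For every $e$, we also add two examples with $t=0$, one with each label; this is possible since $v_0\neq0$. We encode an example $(t,b)$ for $g^e$ as the integer whose binary digits are those of $e$, $t$, and $b$. The number of digits is
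$$\ell=\log Q+4n^2+n\leqslant5n^2.$$
Let $X$ and $Y$ be the sets of encodings of the examples with the labels $1$ and $0$, respectively. We put $L=2^{n^8}$ and $M=L\cdot D(X,Y,1/L)$.
\end{defn}

The sets $X,Y$ are disjoint by~\eqref{decode}, and their sizes lie between $Q$ and $26n^{13}$. So $M$ is a positive integer matrix of rank three, and it can be sampled in polynomial time. We are going to show that its PSD rank is close to $(Qn\omega)^{1/6}$.

To separate $X$ from $Y$, a program needs $4n\omega$ bits of each of the $Q$ keys. It can afford them because a program of length $O(R)$ can store $R^3$ bits. This combines two known devices. One selects among $R^2$ constants with $O(R)$ multiplications, as in~\cite{PS}, and then one extracts many bits from the selected constant, as in~\cite{KS}.

\begin{observation}\label{word}
For any finite sequence of bits $\sigma_1,\ldots,\sigma_W$, there is a rational number $z_1$ whose iterates $z_{j+1}=z_j^2-6$ satisfy $z_j\in(1,3)$ if $\sigma_j=1$ and $z_j\in(-3,-1)$ if $\sigma_j=0$.
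\end{observation}

\begin{proof}
We start from $z_{W+1}=0$ and go backwards by $z_j=\pm\sqrt{6+z_{j+1}}$, with the sign prescribed by $\sigma_j$. By induction, $\sqrt3<|z_j|<3$ for $j\leqslant W$. The required conditions on $z_1$ are open, so they hold for a nearby rational number.
\end{proof}

\begin{lem}\label{yes}
For every outcome of the random choices,
$$\psdq(M)\leqslant(Qn\omega)^{1/6}\cdot2^{O(\sqrt{\log n})}.$$
\end{lem}

\begin{proof}
We fix an optimal set $I$ in Problem~\ref{sd} and put $K=4n\omega$. The $K$ coordinates of the vectors $g^e_i$ with $i\in I$ are called the \textit{useful bits} of $g^e$. Let $R$ be the power of two with $R\leqslant(QK)^{1/3}<2R$. Since $K^2\leqslant Q$, we have $R^2\leqslant Q$, so $S=Q/R^2$ is an integral power of two. Note that $SK<8R$. Splitting the digits of $e$ into three groups, we identify $e$ with a triple $(e_1,e_2,e_3)$, where $0\leqslant e_1,e_2<R$ and $0\leqslant e_3<S$.

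For every pair $(i,j)$, we concatenate the useful bits of the keys numbered $(i,j,0),\ldots,(i,j,S-1)$. Observation~\ref{word} encodes this sequence of $SK$ bits as a rational number $\theta_{ij}\in(-3,3)$. We now describe a program that computes the label of $x\in X\cup Y$. A product $aa'$ of two available quantities is always represented as $\frac14(a+a')^2-\frac14(a-a')^2$, at the cost of two squarings.

\textit{Step 1.} We compute the binary digits $\xi_{\ell-1},\ldots,\xi_0$ of $x$ with $\ell$ tests. The argument for $\xi_i$ is the integer $x-\sum_{j>i}2^j\xi_j-2^i+1$. Now the digits of $e,t,b$ are available.

\textit{Step 2.} We compute the indicators $a_i$, $a'_j$, $a''_h$ of the events $e_1=i$, $e_2=j$, $e_3=h$. For each group of digits, we start with the constant $1$, and we multiply the indicator of every prefix by $\xi$ and by $1-\xi$, where $\xi$ is the next digit. This takes at most $4R+2S=O(R)$ products.

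\textit{Step 3.} With $R$ products, we compute
$$z_1=\sum_{i}a_i\cdot\Bigl(\sum_j\theta_{ij}a'_j\Bigr)=\theta_{e_1e_2}.$$
Then we compute its iterates $z_2,\ldots,z_{SK}$ with fewer than $8R$ squarings.

\textit{Step 4.} For $j=1,\ldots,K$, we compute $\sum_ha''_hz_{hK+j}=z_{e_3K+j}$ and apply a test to it. By Observation~\ref{word}, the test is legal and returns the $j$th useful bit of $g^e$. This takes $SK<8R$ products and $K$ tests.

\textit{Step 5.} We evaluate the right-hand side of~\eqref{decode}. The sum modulo two of bits $\xi,\xi'$ is $(\xi-\xi')^2$, so this takes $O(K)$ squarings, the last of which returns the label.

The program separates $X$ from $Y$. Since $QK\geqslant n^{12}$, it has
$$\tau=\ell+K=O(n^2)=O\bigl((QK)^{1/6}\bigr)$$
tests, and its length is $m=O(R+n^2)=O\bigl((QK)^{1/3}\bigr)$. Since $QK\leqslant8n^{13}$, we also have $m\leqslant n^5$. Outside Step~1, the coefficients $\alpha_{lj}$ and the values of the arguments are bounded by an absolute constant, so $H=2^\ell$ is a height. We get $(2mH)^{4m}\leqslant2^{24n^7}\leqslant L$. Therefore, Theorem~\ref{upper} applies with $\varepsilon=1/L$, and~\eqref{behrend} gives the desired bound.
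\end{proof}

\begin{lem}\label{no}
There is an absolute constant $c_0>0$ such that
$$\psd(M)>c_0(Qn\omega)^{1/6}$$
with probability at least $1-2^{-Qn}$.
\end{lem}

\begin{proof}
We take $c_0=(2C)^{-1/6}$, where $C$ is as in Theorem~\ref{lower}, and we put $k=\lfloor c_0(Qn\omega)^{1/6}\rfloor$. Then $k\geqslant c_0n^2-1$, so $\ell\leqslant k^2$ and
$$|\HH(k,\ell)|\leqslant2^{2Ck^6}\leqslant2^{Qn\omega}.$$
This family does not depend on the random choices. Let us fix $h\in\HH(k,\ell)$. For every $e$, we apply Lemma~\ref{guess} to the function $(t,b)\mapsto h(e,t,b)$. The choices made for different $e$ are independent, so $h$ separates $X$ from $Y$ with probability at most $2^{-2Qn\omega}$. Hence, with probability at least $1-2^{-Qn\omega}$, no member of the family separates $X$ from $Y$. In this case, Theorem~\ref{lower} gives $\psd(M)\geqslant k+1$.
\end{proof}

\section{The main result}

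\begin{proof}[Proof of Theorem~\ref{main}]
We take $c=1/20000$. By Theorem~\ref{ncp}, we can transform $\Phi$ into an instance of Problem~\ref{sd} and a number $\kappa$ such that $\omega\leqslant\kappa$ if $\Phi$ is satisfiable and $\omega>n^{1/200}\kappa$ otherwise. If $n$ is below a suitable absolute constant, we find $\omega$ by exhaustive search. We then return a fixed $3\times3$ matrix of the required form, with $k=3$ if $\omega\leqslant\kappa$ and with $k=1$ otherwise. This is correct because both PSD ranks of such a matrix lie in $\{2,3\}$.

For larger $n$, we sample $M$ as in Definition~\ref{defM} and make it square by repeating rows or columns. Its order is $N\leqslant26n^{13}$. We put
$$k=\left\lceil(Qn\kappa)^{1/6}\,n^{1/6000}\right\rceil.$$
All this takes polynomial time; the program in Lemma~\ref{yes} is used only in the analysis. If $\Phi$ is satisfiable, then Lemma~\ref{yes} gives $\psdq(M)\leqslant k$. Otherwise, Lemma~\ref{no} shows that, with probability at least $0.99$,
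$$\psd(M)>c_0(Qn\kappa)^{1/6}n^{1/1200}\geqslant\frac{c_0}{2}\,n^{1/1500}\,k\geqslant N^ck.$$
The last inequality holds for large $n$ because $13c<1/1500$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Given such an algorithm, we run it on $M$ and accept $\Phi$ if the answer is at most $N^ck$. Satisfiable formulas are always accepted, and the others are rejected with probability at least $0.99$. So $\mathrm{NP}\subseteq\mathrm{coRP}$. By the self-reducibility of SAT, this also gives $\mathrm{NP}=\mathrm{RP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$.
\end{proof}

\begin{remr}
We have not tried to optimize $c$. Lemmas~\ref{yes} and~\ref{no} convert any gap $\gamma$ for Problem~\ref{sd} into the gap $\gamma^{1/6}2^{-O(\sqrt{\log n})}$ for the PSD rank. So Theorem~\ref{ncp} is needed only to make the gap polynomial. The older result of~\cite{DKRS} already gives Theorem~\ref{main} with $N^{\Omega(1/\log\log N)}$ in place of $N^c$.
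\end{remr}

\begin{remr}
The direct sum $M\oplus I_{r-3}$ has rank $r$ and PSD rank $\psd(M)+r-3$, see~\cite[Theorem~2.10]{PSD}. So Problem~\ref{prob} is trivial for $r\leqslant2$ and NP-hard under randomized reductions for every fixed $r\geqslant3$.
\end{remr}

\begin{remr}
The factorizations in part~(1) of Theorem~\ref{main} are rational, so the theorem covers the PSD rank over every subfield of $\R$. It also covers complex Hermitian factorizations, with $N^c/2$ in place of $N^c$, since they can save at most a factor of two~\cite{LWW}.
\end{remr}

The results of Section~5 give a much larger gap under a stronger assumption.

\begin{thr}
Assume that one-way functions exist, and let $0<\eta<1/6$. Then no polynomial-time algorithm approximates the PSD rank of positive integer $N\times N$ matrices of rank three within a factor of $N^{1/6-\eta}$.
\end{thr}

\begin{proof}
By~\cite{GGM,HILL}, there is a family of functions $\{0,1\}^\lambda\to\{0,1\}$, computed by Boolean circuits of size $\lambda^{a}$ for a fixed $a$, whose random member cannot be distinguished from a uniformly random function by a polynomial-time algorithm with oracle access. We take $N=2^\ell$ with $\ell=\lceil(3a/\eta)\log\lambda\rceil$, and we restrict the oracle to the inputs $0,\ldots,N-1$. In both cases, with probability $1-o(1)$, the restriction $f$ takes each value at least three times. In time polynomial in $\lambda$, we construct the matrix
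$$M=2^N\cdot D\left(f^{-1}(1),f^{-1}(0),2^{-N}\right)$$
and repeat its rows and columns to make it $N\times N$.

If $f$ comes from the family, we compute the digits of the input and simulate the circuit as in Steps~1 and~5 of Lemma~\ref{yes}. For large $\lambda$, this program has length $m\leqslant N^{\eta/2}$ and height $N$, and $(2mN)^{4m}\leqslant2^N$. By Theorem~\ref{upper}, we have $\psd(M)=O(N^{\eta/2})$, so an approximation algorithm would return $O(N^{1/6-\eta/2})$.

Now let $f$ be uniform, and put $k=\lfloor(N/4C)^{1/6}\rfloor$. For large $N$, we have $|\HH(k,\ell)|\leqslant2^{N/2}$, so Theorem~\ref{lower} gives $\psd(M)>k$ with probability $1-o(1)$. The algorithm would therefore distinguish the two cases.
\end{proof}

Our reduction uses randomness, and the entries of its matrices have polynomial length rather than polynomial magnitude. We do not know whether either feature can be removed. We also leave open whether Problem~\ref{prob} is $\exists\R$-hard for some fixed $r$, as the unrestricted problem is.

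\end{document}
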